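# The Limits of Ordinal Tree Search: Thresholds for Borda Regret in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal Monte Carlo tree search replaces average rewards by Borda scores and aims to play a Borda winner in every state. We ask how closely any efficient algorithm can approach this aim. We consider stationary policies and two actions per state, each of which ends the episode with probability at least $1-\gamma$. A greedy rule without search has Borda regret at most $2\gamma$. We show that already with three outcomes, guaranteeing a regret $0<\varepsilon<\gamma/128$ is PPAD-complete, and that choosing even a single such action can require a number of forward model calls linear in the number of states. For unrestricted ordinal scales we locate both barriers up to $O(\gamma^2)$: the threshold for polynomial time is $\gamma/2$, and the threshold for a budget independent of the problem size is $\gamma$. Finally, for every $p\in(1/2,3/4)$, with $\gamma$ close enough to $1$ and enough outcomes, it is PPAD-hard just to avoid actions that lose with probability above $p$.

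## 1 Introduction

Many decision problems have outcomes that can be ranked but not measured. A patient may end up *dead*, *unchanged* or *healthy*, and any numbers attached to these outcomes are debatable. Joppen and Fürnkranz [1] therefore rate an action by its *Borda score*, the probability that its outcome beats that of another action. Its *regret* is the amount by which it falls short of the best score. They state a regret bound for a single state, and they use the same rule in every node of a search tree to obtain Ordinal MCTS (O-MCTS).

O-MCTS does well in their experiments, but it comes without a guarantee for Markov decision processes (MDPs). For numerical rewards, such guarantees exist. An optimal policy can be computed in polynomial time, and a near-optimal action can be found with a number of simulations that does not depend on the number of states [8]. One might hope that a refined version of O-MCTS does the same for the Borda regret.

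The treatment example shows the obstacle. Whether a risky treatment beats a safe one depends on the risks that will be taken later. Those later choices are made against different alternatives, so they need not serve the earlier one. One agent with one ranking of the outcomes can thus behave like several players of a game.

**Results.** Suppose that every state has two actions and that every action ends the episode with probability at least $1-\gamma$. We determine the following bounds on the attainable regret $\varepsilon>0$.

| Task | Attainable | Lower bound holds for | Outcomes used in the lower bound |
|---|---|---|---|
| Stationary policy in polynomial time | $\min(2\gamma,\ \gamma/2+11\gamma^2)$ | $\varepsilon<\gamma/128$ | 3 |
| | | $\varepsilon<\gamma/2-17\gamma^2$ | 8 |
| | | $\varepsilon<1/2-12(1-\gamma)$ | depends only on $\gamma$ |
| One action, with probability $2/3$ and a budget independent of the problem size | $\gamma+29\gamma^2$ | $\varepsilon<\gamma/64$ | 3 |
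| | | $\varepsilon<\gamma-17\gamma^2$ | linear in the number of states |

The lower bounds for the first task are PPAD-hardness results. Those for the second are unconditional. Both thresholds have order $\gamma$ for every $\gamma$, and their leading constants are exact as $\gamma\to0$. In the worst case, efficient search improves on the guarantee of the greedy rule by only a constant factor.

Section 2 introduces the setting and earlier work. Section 3 presents the algorithms, and Section 4 the lower bounds.

## 2 Planning with Ordinal Rewards

In this section we define the two tasks and review the work that we build on.

### 2.1 Ordinal Markov Decision Processes

An ordinal MDP [1, 2] has finitely many states. Its terminal states carry totally ordered *outcomes*, and we identify them with these outcomes. Every other state has two actions, $0$ and $1$, with rational transition probabilities. We speak of a *$\gamma$-MDP* if every action leads to a terminal state with probability at least $1-\gamma$. This is the usual reading of a discount factor as a continuation probability. A $\gamma$-MDP is also a $\gamma'$-MDP for every $\gamma'>\gamma$. Throughout, $\gamma\in(0,1)$ and $\varepsilon>0$ are fixed rationals.

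For outcome distributions $\mu,\nu$ and independent $X\sim\mu$, $Y\sim\nu$, let

$$\phi(\mu,\nu)=\Pr(X>Y)-\Pr(X<Y).$$

This form is skew-symmetric and extends bilinearly to signed measures. It satisfies $|\phi(\mu,\nu)|\le\|\mu\|\,\|\nu\|$, where $\|\cdot\|$ is the $\ell_1$-norm. We write $\delta_o$ for the point mass at $o$.

### 2.2 Borda Policies

As in [1], policies are stationary and may randomize. A policy $x$ plays action $1$ in state $s$ with probability $x_s$. Let $\mu_s$ be the outcome distribution when $x$ is followed from $s$. Let $\mu_{s,a}$ be the outcome distribution when $a$ is played first and $x$ is followed afterwards.

With ties counted as half a win, the Borda scores of actions $1$ and $0$ are $(1+D_s)/2$ and $(1-D_s)/2$, where

$$D_s=D_s(x)=\phi(\mu_{s,1},\mu_{s,0}).$$

So the better action has regret $0$ and the other has regret $|D_s|$. We call $x$ an *$\varepsilon$-Borda policy* if it never plays an action with regret above $\varepsilon$:

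$$D_s>\varepsilon\ \Rightarrow\ x_s=1,\qquad D_s<-\varepsilon\ \Rightarrow\ x_s=0 .$$

In these two cases we say that $s$ is *forced*. The *mean regret* at $s$ is $|D_s|$ times the probability of playing the worse action.

The definition of regret in [1] leaves the continuation implicit. We use the policy's own continuation, because O-MCTS scores an action by the outcomes of its own later choices.

**Lemma 1.** *Every $\gamma$-MDP has a $0$-Borda policy, and finding an $\varepsilon$-Borda policy is in PPAD. A policy with mean regret at most $\varepsilon^2(1-\gamma)/(16\gamma)$ in every state can be turned into an $\varepsilon$-Borda policy in polynomial time.*

*Proof.* See Appendix A. ∎

Borda policies are consistent plans in the sense of Strotz [6]. Gan et al. [7] prove hardness for such plans when the inconsistency comes from a time-varying discount factor. Other work on pairwise preferences in MDPs compares entire policies with each other [4, 5], which gives a different solution concept. The single-state Borda problem was also studied by Xu, Honda and Sugiyama [3].

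### 2.3 Planners and Forward Models

A *planner* receives a start state and sees the MDP only through a *forward model*. A call names any state and action, and returns a sampled successor. As in [1], the *budget* is the number of calls allowed. A planner is *$\varepsilon$-accurate* if, with probability at least $2/3$, it returns an action whose regret at the start state is at most $\varepsilon$ under some $\varepsilon$-Borda policy.

With two outcomes, $\phi(\mu,\nu)$ is the difference between the probabilities of the better outcome. The problem is then an ordinary MDP. Linear programming solves it exactly, and sparse sampling [8] attains every $\varepsilon$ with a budget depending only on $\varepsilon$ and $\gamma$. The known lower bounds for UCT and its variants [9, 10] concern particular selection rules, whereas ours hold for all planners.

### 2.4 Pure-Circuit and Stochastic Games

PPAD [11] is the class of search problems that captures approximate Brouwer fixed points and Nash equilibria. We reduce from the problem Pure-Circuit. An instance is a circuit, possibly with cycles, in which every node is the output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$ such that all gates are satisfied.

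- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Deligkas, Fearnley, Hollender and Melissourgos proved that finding a solution is PPAD-complete [13, Theorem 2.1]. They also found the exact threshold for well-supported equilibria of two-action polymatrix games. We borrow two ideas from that result: implementing gates by linear threshold tests, and the elimination procedure of Section 3.2.

The closest hardness results concern stationary equilibria of stochastic games [14, 15, 16], including games in which one player controls all transitions [17]. These reductions use at least two players and design a separate reward function for each. Here there is one agent and one fixed ranking, so only the transitions can be designed.

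## 3 Algorithms with Little Search

In this section we give the upper bounds. We assume $\gamma\le1/2$, since otherwise the claimed bounds exceed $1$.

### 3.1 The Greedy Rule and a Linear Approximation

Write the transition law of action $a$ in state $s$ as $(1-\gamma)\nu_{s,a}+\gamma P_{s,a}$. Here $\nu_{s,a}$ is a distribution on outcomes and $P_{s,a}$ is a distribution on all states. The estimates of this subsection hold for any such decomposition. Our algorithms take $\nu_{s,a}$ to be the law conditioned on termination.

Let $d_s=\phi(\nu_{s,1},\nu_{s,0})$ and $\bar\mu_a=\sum_tP_{s,a}(t)\mu_t$. By bilinearity,

$$D_s=(1-\gamma)^2d_s+\gamma(1-\gamma)\big[\phi(\bar\mu_1,\nu_{s,0})-\phi(\bar\mu_0,\nu_{s,1})\big]+\gamma^2\phi(\bar\mu_1,\bar\mu_0).\tag{1}$$

Hence $|D_s-(1-\gamma)^2d_s|\le2\gamma$. The *greedy rule*, which plays action $1$ exactly when $d_s\ge0$, is therefore a $2\gamma$-Borda policy. We call $s$ *clear* if $|d_s|>8\gamma$. In a clear state, $D_s$ has the sign of $d_s$ under every policy.

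To do better, we keep the term of order $\gamma$. Put $\nu_t=(1-x_t)\nu_{t,0}+x_t\nu_{t,1}$, with $\nu_t=\delta_t$ for terminal $t$, and define the affine function

$$\Lambda_s(x)=(1-\gamma)^2d_s+\gamma\sum_t\big[P_{s,1}(t)\,\phi(\nu_t,\nu_{s,0})-P_{s,0}(t)\,\phi(\nu_t,\nu_{s,1})\big].$$

**Lemma 2.** *For every policy $x$, all non-terminal states $s,t$, and every outcome distribution $\rho$,*

$$|D_s(x)-\Lambda_s(x)|\le7\gamma^2\qquad\text{and}\qquad|\phi(\nu_{t,1}-\nu_{t,0},\rho)|\le1+|d_t|.$$

*Proof.* In (1), dropping the last term costs at most $\gamma^2$, and replacing $\gamma(1-\gamma)$ by $\gamma$ costs at most $2\gamma^2$. Since $\|\mu_t-\nu_t\|\le2\gamma$, replacing every $\mu_t$ by $\nu_t$ costs at most $4\gamma^2$.

For any three outcomes, the signs of the three cyclic comparisons sum to $-1$, $0$ or $1$. Taking expectations gives $|\phi(\nu_{t,1},\rho)+\phi(\rho,\nu_{t,0})-d_t|\le1$, which implies the second bound. ∎

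The second bound uses the transitivity of the ordinal scale. It says that a nearly tied decision has only about half the influence that the trivial bound of $2$ would allow.

### 3.2 A Polynomial-Time Algorithm

Let $W=2\gamma(1+8\gamma)$. The algorithm fixes the states one at a time. Minima and maxima range over all values in $[0,1]$ of the coordinates that are not yet fixed.

1. Fix every clear state to its greedy action.
2. As long as possible, pick an unfixed state $s$ with $\min\Lambda_s\ge-W/4$ and fix $x_s=1$, or one with $\max\Lambda_s\le W/4$ and fix $x_s=0$.
3. Set $x_s=1/2$ in all remaining states.

**Theorem 1.** *In a two-action $\gamma$-MDP with any number of outcomes, a $(\gamma/2+11\gamma^2)$-Borda policy can be computed in polynomial time.*

*Proof.* Every step takes polynomial time because $\Lambda_s$ is affine. The actions fixed in step 1 have regret $0$. By Lemma 2, those fixed in step 2 have regret at most $W/4+7\gamma^2=\gamma/2+11\gamma^2$.

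Now let $s$ remain until step 3. An unfixed state $t$ is not clear, so by Lemma 2 its coefficient in $\Lambda_s$ has absolute value at most $\gamma(1+8\gamma)(P_{s,1}(t)+P_{s,0}(t))$. Thus the range of $\Lambda_s$ is an interval of length at most $W$. Since step 2 no longer applies, this interval contains $[-W/4,W/4]$, so its midpoint lies in $[-W/4,W/4]$. Step 3 attains the midpoint. Hence $|D_s|\le W/4+7\gamma^2$. ∎

### 3.3 A Planner with a Constant Budget

Step 2 may pass information across the whole MDP, which a planner cannot afford. Our planner uses rollouts with the following rule.

On each visit to a state $t$, draw $O(\gamma^{-2}\log(1/\gamma))$ fresh pairs from $\nu_{t,1}$ and $\nu_{t,0}$. By Hoeffding's inequality, they give an estimate $\hat d_t$ with $|\hat d_t-d_t|\le\gamma$ with probability at least $1-\gamma$. If $|\hat d_t|>9\gamma$, play the action that the estimate favors. Otherwise toss a fair coin.

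This rule defines a stationary policy $\tilde x$. At the start state $s$, the planner estimates $D_s(\tilde x)$ from $O(\gamma^{-4})$ pairs of rollouts and returns the favored action.

**Theorem 2.** *For two-action $\gamma$-MDPs there is a $(\gamma+29\gamma^2)$-accurate planner with budget $O(\gamma^{-6}\log(2/\gamma))$, whatever the number of states and outcomes.*

*Proof.* Let $x$ be a $0$-Borda policy, and suppose first that the estimate at $t$ is accurate. Then either $t$ is clear and the rule agrees with $x$, or $|d_t|\le10\gamma$ and the rule plays each action with probability $1/2$. Averaging over the estimate and using Lemma 2, we get for every $\rho$

$$|\phi(\nu_t(\tilde x)-\nu_t(x),\rho)|\le\tfrac12(1+10\gamma)+2\gamma=\tfrac12+7\gamma .$$

So $|\Lambda_s(\tilde x)-\Lambda_s(x)|\le\gamma+14\gamma^2$, and $|D_s(\tilde x)-D_s(x)|\le\gamma+28\gamma^2$. With probability at least $5/6$, the final estimate is within $\gamma^2$ of $D_s(\tilde x)$. The returned action then has regret at most $\gamma+29\gamma^2$ under $x$.

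In expectation, a sample from $\nu_{t,a}$ takes at most two calls and a rollout takes at most two steps. The expected number of calls is therefore of the stated order. Stopping at six times this bound loses probability at most $1/6$. ∎

## 4 Lower Bounds

In this section we give three constructions. In each reduction, the nodes of the circuit are states. The gadget for a gate defines the transitions of its output states and of some auxiliary states.

### 4.1 The Treatment Problem

We write distributions as vectors over (dead, unchanged, healthy). Let $g=(0,\frac12,\frac12)$ be a good prognosis and $p=(\frac12,\frac12,0)$ a poor one. On the three outcomes, $\phi(\cdot,g)$ takes the values $(-1,-\frac12,\frac12)$ and $\phi(\cdot,p)$ takes the values $(-\frac12,\frac12,1)$. Therefore

$$\phi(g,p)=\tfrac34,\qquad\phi(\mu,p)-\phi(\mu,g)=\tfrac12+\tfrac12\,\mu(\text{unchanged}).\tag{2}$$

Let $\gamma\le1/4$ and $\lambda=1-2\gamma$. Every state is *good* or *poor*. It has one or two *inputs* of the opposite kind and a *threshold* $\theta\in\{\frac14,\frac12,\frac34\}$.

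- Action $0$ ends the episode, with $g$ in a good state and with $p$ in a poor state.
- Action $1$ moves to a uniformly chosen input with probability $\gamma$. Otherwise it ends the episode with a lottery $\nu$ on {dead, healthy}.

In a good state we choose $\nu$ so that $(1-\gamma)\phi(\nu,g)=\gamma(3-\lambda\theta)/4$. In a poor state we choose it so that $(1-\gamma)\phi(\nu,p)=-\gamma(3-\lambda\theta)/4$. Such lotteries exist, because the required values of $\phi$ lie in $[-\frac14,\frac14]$.

The *signal* of a good state is $\sigma_s=3-4\phi(\mu_s,p)$, and that of a poor state is $\sigma_s=3+4\phi(\mu_s,g)$. If $y$ is the mean signal of the inputs of $s$, the choice of $\nu$ gives

$$D_s=\tfrac\gamma4(y-\lambda\theta)\ \text{ in a good state},\qquad D_s=-\tfrac\gamma4(y-\lambda\theta)\ \text{ in a poor state}.\tag{3}$$

We also allow two *constant* good states without inputs. One always ends with $g$ and has signal $0$. The other always ends with $(\frac13,0,\frac23)$ and has signal $1$.

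**Lemma 3.** *Under every policy, every non-constant state satisfies $\sigma_s\ge\lambda x_s$, and $\sigma_s=0$ if $x_s=0$.*

*Proof.* Every terminal lottery gives *unchanged* probability at most $1/2$. Hence $m_s=\mu_{s,1}(\text{unchanged})$ is at most $\gamma/2$. For both kinds of state, (2) and (3) yield

$$\sigma_s=x_s\big[1-2m_s-\gamma(y-\lambda\theta)\big].$$

The maximum $S$ of all $|\sigma_s|$ thus satisfies $S\le1+\gamma(S+1)$, so $S\le5/3$. The bracket is then at least $1-\gamma-\gamma S>0$, and all signals are non-negative. It follows that all signals are at most $1+\lambda/4$, and so $y-\lambda\theta\le1$. The bracket is therefore at least $1-2\gamma=\lambda$. ∎

**Theorem 3.** *Let $\gamma\in(0,1)$, and consider $\gamma$-MDPs with two actions and three outcomes.*

*(a) For $\varepsilon<\gamma/128$, finding an $\varepsilon$-Borda policy is PPAD-complete.*

*(b) For $\varepsilon<\gamma/64$, a planner that is $\varepsilon$-accurate on all acyclic instances with $2n+2$ non-terminal states needs a budget of at least $n$.*

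*Proof.* We treat $\gamma\le1/4$, assuming only $\varepsilon<\gamma\lambda/16$ in (a) and $\varepsilon<\gamma\lambda/8$ in (b). Since $\lambda\ge1/2$, the theorem follows by applying this to $\min(\gamma,1/4)$.

(a) Consider an $\varepsilon$-Borda policy. Give a state the value $x_s$ if $x_s\in\{0,1\}$, and the value $\bot$ otherwise. By (3), a state is forced whenever $|y-\lambda\theta|\ge\lambda/4$. By Lemma 3, a state with a single input of value $0$ or $1$ therefore copies this value if it is good, and negates it if it is poor. The nodes of the circuit are good states.

For NOR, take a poor state with the two inputs and $\theta=1/4$. If both inputs are $0$, then $y=0$ and the state has value $1$. If one input is $1$, then $y\ge\lambda/2$ and it has value $0$. A good state copies the result.

For PURIFY, take two poor states with the given input and thresholds $1/4$ and $3/4$. The first is forced if $y\ge\lambda/2$, and the second is forced if $y\le\lambda/2$. Both negate an input of value $0$ or $1$. Follow each by a chain of a good, a poor and a good state, which negates once more.

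The values solve the Pure-Circuit instance. Membership in PPAD is Lemma 1.

(b) Take layers $1,\dots,n+1$ of two states each, with kinds alternating between layers. Layer $n+1$ consists of the two constants. For $i\le n$, each state of layer $i$ has $\theta=1/2$ and one input in layer $i+1$. A hidden bit $\beta_i$ decides whether these two connections are straight or crossed. The start state is the first state of layer $1$.

By backward induction, in every $\varepsilon$-Borda policy each layer has one signal equal to $0$ and one that is at least $\lambda$, and all non-constant states have $|D_s|\ge\gamma\lambda/8>\varepsilon$. So exactly one answer is correct. Up to a constant depending on $n$, it is the parity of $\beta_1,\dots,\beta_n$.

Choose the bits independently and uniformly. The reply to a call in layer $i$ depends on no bit other than $\beta_i$. After fewer than $n$ calls, some layer $i\le n$ has not been called. Given the transcript, its bit is uniform and independent of the others. The planner is thus correct with probability $1/2$ on average, and it fails to be $\varepsilon$-accurate on some instance. ∎

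The hardness extends to agents that occasionally play a bad action, as sampling methods do. An agent that is restarted in every state, such as O-MCTS with a fresh tree for every move, defines a stationary policy.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Suppose that, for some $\gamma$, such an agent runs in randomized polynomial time and has mean regret at most $c\gamma$ in every state of every two-action, three-outcome $\gamma$-MDP. Then every problem in PPAD has a randomized polynomial-time algorithm.*

*Proof.* Let $\gamma'=\min(\gamma,1/4)$ and $\varepsilon=\gamma'/200$, and consider $\gamma'$-MDPs. For a suitable $c$, the mean regret that Lemma 1 tolerates is at least $2c\gamma$. By (6) in Appendix A, the mean regret is Lipschitz in $x$ with an absolute constant. Running the agent polynomially often in each state thus gives, with high probability, an empirical policy with mean regret at most $2c\gamma$. Now apply Lemma 1 and Theorem 3(a). ∎

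### 4.2 Matching the Algorithms

To match Section 3, we need decisions that make the second bound of Lemma 2 tight for both actions at once. We again assume $\gamma\le1/2$.

A *switch* $s$ has a threshold $\theta\in[0,1]$ and a *shape* $(a,b,c)$ of outcomes $a<b<c$. Its successor laws $P_{s,0}$ and $P_{s,1}$ are supported on switches and terminal states. Let

$$q^s_0=\delta_b,\qquad q^s_1=\tfrac12(\delta_a+\delta_c),\qquad q^s=(1-x_s)q^s_0+x_sq^s_1 ,$$

and let $q^t=\delta_t$ for terminal $t$. The affine function

$$G_s(x)=\sum_t\big[P_{s,1}(t)\,\phi(q^t,q^s_0)-P_{s,0}(t)\,\phi(q^t,q^s_1)\big]$$

takes values in $[-2,2]$. With $\kappa=G_s(\theta,\dots,\theta)$, the terminal lotteries of the switch are

$$\nu_{s,0}=\delta_b,\qquad\nu_{s,1}=\tfrac{1+\gamma\kappa}2\,\delta_a+\tfrac{1-\gamma\kappa}2\,\delta_c .$$

Then $d_s=-\gamma\kappa$ and $\|\nu_{s,1}-q_1^s\|\le2\gamma$. In $\Lambda_s$, dropping the factor $(1-\gamma)^2$ costs at most $4\gamma^2$. Replacing $\nu_{s,1}$ by $q^s_1$ and the two occurrences of $\nu_t$ by $q^t$ costs at most $6\gamma^2$. With Lemma 2 we obtain

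$$\big|D_s(x)-\gamma\,(G_s(x)-\kappa)\big|\le17\gamma^2.\tag{4}$$

If $t$ has shape $(a_t,b_t,c_t)$, then $\phi(q_1^t-q_0^t,\rho)$ equals $+1$ for $\rho$ supported in the open interval $(b_t,c_t)$, and $-1$ for $\rho$ supported in $(a_t,b_t)$. This gives two kinds of switches. Below, $\approx$ means equality up to the error in (4).

- A *reader* of $t$ has $\theta=1/2$, $P_{s,1}$ concentrated on $t$, and $P_{s,0}$ concentrated on a terminal state. If $b\in(b_t,c_t)$, then $D_s\approx\gamma(x_t-\frac12)$. If $b\in(a_t,b_t)$, then $D_s\approx-\gamma(x_t-\frac12)$.
- A *test* has $P_{s,1}$ uniform on a set $U^-$ and $P_{s,0}$ uniform on a set $U^+$ of the same size. We require $[a,c]\subset(b_t,c_t)$ for $t\in U^-$ and $[a,c]\subset(a_t,b_t)$ for $t\in U^+$. Then $D_s\approx2\gamma(y-\theta)$, where $y$ is the mean of $x_t$ over $U^-\cup U^+$. Exchanging the two successor laws gives a *reversed test*, with $D_s\approx-2\gamma(y-\theta)$.

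A test is nested strictly inside its inputs, so tests alone cannot form a cycle. Readers lead back out of the nesting. They have half the slope, which is just enough to copy a value.

**Theorem 4.** *Consider $\gamma$-MDPs with two actions.*

*(a) For $\varepsilon<\gamma/2-17\gamma^2$, finding an $\varepsilon$-Borda policy is PPAD-complete, even with eight outcomes.*

*(b) For $\varepsilon<\gamma-17\gamma^2$, a planner that is $\varepsilon$-accurate on all acyclic instances with $2n+2$ non-terminal states and $4n+4$ outcomes needs a budget of at least $n$.*

*Proof.* (a) Define values as in Theorem 3. A reader copies or negates an input of value $0$ or $1$, according to its sign. A test is forced whenever $|y-\theta|\ge1/4$.

The outcomes are $1,\dots,8$, and nodes are switches of shape $(1,5,8)$. To a switch $u$ of this shape we can attach three readers:

- $u^+$ has shape $(1,7,8)$ and copies $u$.
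- $\bar u$ has shape $(1,5,8)$ and negates $u^+$.
- $u^-$ has shape $(1,2,8)$ and negates $\bar u$.

So $u^+$ and $u^-$ copy $u$, and $\bar u$ negates it. All tests have shape $(3,4,6)$. A reader of shape $(1,5,8)$ copies a test, because $5\in(4,6)$.

For NOR with inputs $u,v$, take a test with $U^\pm=\{u^\pm,v^\pm\}$ and $\theta=1/4$. If both inputs are $0$, then $y=0$. If one is $1$, then $y\ge1/2$. The test thus computes OR, and we copy and negate its value.

For PURIFY with input $u$, take two tests with $U^\pm=\{u^\pm\}$ and thresholds $1/4$ and $3/4$, and copy both. They see the same $y$, so at least one is forced. If $x_u\in\{0,1\}$, then $y=x_u$ and both have this value.

(b) For $i=1,\dots,n+1$, layer $i$ consists of two states $s_i^\pm$ with shapes $(-2i,\pm(2i-1),2i)$. The states of layer $n+1$ always end with their middle outcome, so they act as switches with $x=0$. For $i\le n$, both states of layer $i$ are tests with $U^\pm=\{s_{i+1}^\pm\}$ and $\theta=1/2$. They are reversed if a hidden bit $\beta_i$ is $1$.

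By backward induction, in every $\varepsilon$-Borda policy both states of layer $i$ have $|D_s|\ge\gamma-17\gamma^2>\varepsilon$ and play $\beta_i\oplus\dots\oplus\beta_n$. Their transitions depend on no bit other than $\beta_i$. The parity argument of Theorem 3(b) applies with start state $s_1^+$. ∎

### 4.3 Long Episodes

The constructions so far work with nearly tied actions. One might hope that it is at least easy to avoid actions that lose by a wide margin. For long episodes this also fails.

The reason is that a sequence of lotteries can drift from a high outcome to a low one, although each beats its predecessor with probability almost $3/4$. This is the classical bound for nontransitive dice [18]. We use such sequences to carry values around the cycles of a circuit.

**Theorem 5.** *For $\varepsilon<1/2-12(1-\gamma)$, finding an $\varepsilon$-Borda policy in two-action $\gamma$-MDPs is PPAD-complete. The number of outcomes needed depends only on $\gamma$.*

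*Proof.* See Appendix B. ∎

An action with regret $\varepsilon$ loses to the other action with probability $(1+\varepsilon)/2$, counting ties as half. As $\gamma\to1$, the theorem therefore covers losing probabilities arbitrarily close to $3/4$.

### 4.4 Discussion

**Transitivity.** Theorem 3 does not rely on cyclic preferences. With three outcomes,
$$\phi(\mu,\nu)=(1-\mu_1)(1-\nu_3)-(1-\nu_1)(1-\mu_3),$$
so lotteries are ranked transitively by the ratio $(1-\mu_1)/(1-\mu_3)$. The difficulty is that mixing two lotteries with a common third one can reverse their order.

**Cycles and stationarity.** The PPAD results need both. Acyclic instances are solved exactly by backward induction, and so are finite horizons if the policy may depend on time. The bounds on the budget hold in acyclic instances.

**Rollout length.** With numerical rewards, ignoring everything beyond depth $H$ costs $O(\gamma^H)$. In Theorem 3(b), the probability of reaching depth $n$ is at most $\gamma^n$, yet a change there reverses a preference of size $\Omega(\gamma)$ at the root. Every decision on the way restores the strength of the signal.

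## 5 Conclusion

We studied how well a Borda winner can be played in every state of a two-action ordinal MDP. With two outcomes, the problem is as easy as for numerical rewards. From three outcomes on, the worst-case regret is of order $\gamma$ for planners whose budget is independent of the problem size, and also for polynomial-time algorithms unless PPAD is tractable. For unrestricted scales, the two thresholds are $\gamma+O(\gamma^2)$ and $\gamma/2+O(\gamma^2)$.

We have not determined the exact thresholds for a fixed $\gamma$, for three outcomes, or for more than two actions. In particular, we do not claim that the constant $1/2$ in Theorem 5 is optimal.

## Appendix A: Proof of Lemma 1

For policies $x,x'$, let $M=\max_t\|\mu_t(x)-\mu_t(x')\|$. Then $\|\mu_{s,a}(x)-\mu_{s,a}(x')\|\le\gamma M$, and hence $M\le2\|x-x'\|_\infty+\gamma M$. It follows that

$$|D_s(x)-D_s(x')|\le2\gamma M,\tag{5}$$

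and therefore

$$|D_s(x)-D_s(x')|\le\frac{4\gamma}{1-\gamma}\,\|x-x'\|_\infty.\tag{6}$$

Let $F(x)_s$ be $x_s+D_s(x)$, clipped to $[0,1]$. By Brouwer's theorem $F$ has a fixed point, and every fixed point is a $0$-Borda policy.

Suppose next that $x$ has mean regret at most $\tau=\varepsilon^2(1-\gamma)/(16\gamma)$ in every state. Wherever $|D_s|>\varepsilon/2$, move all probability to the better action. This changes $x$ by at most $2\tau/\varepsilon$, so by (6) it changes every $D_s$ by at most $\varepsilon/2$. The result is an $\varepsilon$-Borda policy.

Finally, $F$ is Lipschitz, and it can be evaluated in polynomial time by solving linear equations. For such maps of the cube, finding $x$ with $\|F(x)-x\|_\infty\le\tau$ is in PPAD [12]. If $D_s\ge0$, such a point has mean regret $(1-x_s)D_s\le\min(1-x_s,D_s)\le\tau$ at $s$. The case $D_s<0$ is symmetric. ∎

## Appendix B: Proof of Theorem 5

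Let $\eta=1-\gamma<1/24$ and $k=\lceil1/\eta\rceil$. Let $m$ be minimal with $\gamma^m\le\eta$, and put $N=(k+1)m$. Outcomes are rational numbers, of which only the order matters. All statements below refer to an arbitrary $\varepsilon$-Borda policy of the finished MDP.

For states or lotteries $u,v$, write $u\rhd v$ if $\phi(\mu_u,\mu_v)\ge\frac12-6\eta$. A state is *above $z$* if its outcome is at least $z+1$ with probability at least $1-2\eta$. It is *below $z$* if its outcome is at most $z$ with probability at least $1-2\eta$. Its *value* is $1$ if it is above $0$, it is $0$ if it is below $0$, and it is $\bot$ otherwise.

**Ladders.** Let $b_0,\dots,b_\ell$ be states or lotteries and let $h$ be an outcome. The *ladder* on $b_0,\dots,b_\ell$ with prize $h$ has new states $s_1,\dots,s_\ell$. Put $s_0=b_0$. In $s_i$, both actions end with $h$ with probability $\eta$. Otherwise action $1$ moves to $s_{i-1}$ and action $0$ moves to $b_i$. The output is $s_\ell$.

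**Lemma 4.** *(a) If $b_0\rhd b_i$ and $h\rhd b_i$ for all $i\ge1$, then $\mu_{s_\ell}(h)\ge1-\gamma^\ell$.*

*(b) If $b_i\rhd b_{i-1}$ for all $i\ge1$, then $\mu_{s_\ell}=\eta\delta_h+\gamma\mu_{b_\ell}$.*

*Proof.* Replacing an argument $\mu$ of $\phi$ by $\eta\delta_h+\gamma\mu$ changes $\phi$ by at most $2\eta$. We use induction on $i$.

In (a), $\mu_{s_{i-1}}$ is a mixture of $\delta_h$ and $\mu_{b_0}$. So $D_{s_i}\ge\frac12-10\eta>\varepsilon$, and $s_i$ plays action $1$.

In (b), $\mu_{s_{i-1}}$ is $\mu_{b_0}$ for $i=1$, and $\eta\delta_h+\gamma\mu_{b_{i-1}}$ for $i>1$. So $D_{s_i}\le-\frac12+12\eta<-\varepsilon$, and $s_i$ plays action $0$. ∎

**Wires.** Let $z\ge0$ and $h\ge z+1$, and let $I$ be an open interval of negative numbers. With $\ell=k+m$, fix outcomes $l_1<\dots<l_\ell$ in $I$ and $r_1<\dots<r_\ell$ in $(z,z+1)$. The *$(z,I,h)$-wire fed by $u$* is the output of the ladder with prize $h$ on $b_0=u$ and the lotteries

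$$b_i=q_i\delta_{l_i}+(1-q_i)\delta_{r_i},\qquad q_i=\min(1,i\eta).$$

**Lemma 5.** *The wire puts probability at least $1-\eta$ on $I\cup\{h\}$. It puts probability at least $1-\eta$ on $h$ if $u$ is above $z$, and on $I$ if $u$ is below $z$.*

*Proof.* We have $q_i=1$ for $i\ge k$. An outcome outside $I\cup\{h\}$ therefore requires descending from $s_{k+m}$ to $s_k$, which has probability at most $\gamma^m\le\eta$.

If $u$ is above $z$, then $\phi(\mu_u,b_i)\ge1-4\eta$ and $\phi(\delta_h,b_i)=1$, so Lemma 4(a) applies.

If $u$ is below $z$, then $b_1$ beats $u$ with probability at least $1-3\eta$. For $i\ge2$, the lottery $b_i$ beats $b_{i-1}$ except with probability $q_i(1-q_{i-1})\le\frac14+\eta$. So Lemma 4(b) applies. ∎

For $j=1,\dots,N$, let $I_j=(j-N-1,\,j-N)$. A *wire in slot $j$* is a $(0,I_j,j)$-wire. For such a wire $w$, put $\xi(w)=\mu_w(j)$.

Let $w'$ be a wire in a slot $j'<j$. If the outcomes of $w$ and $w'$ lie in $I_j\cup\{j\}$ and $I_{j'}\cup\{j'\}$, then $w$ wins unless its outcome is in $I_j$ and that of $w'$ is $j'$. By Lemma 5,

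$$\phi(\mu_w,\mu_{w'})\ge1-2\,(1-\xi(w))\,\xi(w')-4\eta.\tag{7}$$

**Comparators.** Let $w_1,\dots,w_m,w$ be wires in strictly increasing slots. Build the ladder on $w,w_1,\dots,w_m$ with prize $N+1$, and feed its output into an $(N,I_1,N+1)$-wire. We call this last wire the *comparator* $C(w;w_1,\dots,w_m)$.

**Lemma 6.** *(a) If $(1-\xi(w))\,\xi(w_i)\le\frac14+\eta$ for all $i$, the comparator has value $1$.*

*(b) If $w$ is fed by a state of value $0$ and every $w_i$ by a state of value $1$, it has value $0$.*

*Proof.* (a) By (7) we have $w\rhd w_i$, and by Lemma 5 we have $N+1\rhd w_i$. Lemma 4(a) shows that the output of the ladder is above $N$.

(b) By Lemma 5, each member of the sequence $w,w_1,\dots,w_m$ beats its predecessor with probability at least $1-2\eta$. By Lemma 4(b), the outcome of the ladder is at most $N$ with probability at least $\gamma(1-\eta)\ge1-2\eta$. So its output is below $N$.

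In both cases Lemma 5 gives the claimed value. ∎

**The NOR gate.** Given states $u,v$, feed wires $w_1,\dots,w_m$ in slots $1,\dots,m$ by $u$, and a wire $w$ in slot $m+1$ by $v$. If $u$ has value $0$ or $v$ has value $1$, all products in Lemma 6(a) are at most $\eta$, so the comparator has value $1$. If $u$ has value $1$ and $v$ has value $0$, it has value $0$.

The comparator thus computes $\neg u\vee v$, and it outputs $1$ whenever one input alone decides this, whatever the other input is. Taking for $v$ the terminal outcome $0$ gives NOT. Composing these gadgets gives NOR. It also gives an OR of any number of inputs, which is $1$ if some input is $1$, and $0$ if all inputs are $0$.

**The PURIFY gate.** Given $u$, divide the $N$ slots into consecutive blocks $0,\dots,k$ of $m$ slots each, and put a wire in every slot. Feed the even blocks by $u$ and the odd blocks by $\mathrm{NOT}(u)$. For every $i\ge1$ and every wire $w$ of block $i$, build the comparator of $w$ with the $m$ wires of block $i-1$. Let $v$ be the OR of the comparators with even $i$, and $v'$ the OR of those with odd $i$. The outputs are $v$ and $\mathrm{NOT}(v')$.

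If $u$ has value $1$, then by Lemma 6 all even comparators have value $1$ and all odd ones have value $0$. Both outputs are then $1$. If $u$ has value $0$, the roles are exchanged and both outputs are $0$.

For arbitrary $u$, let $M_i\in[0,1]$ be the largest value of $\xi$ in block $i$. The $k$ differences $M_{i-1}-M_i$ sum to at most $1$, so one of them is at most $\eta$. For this $i$,

$$(1-M_i)M_{i-1}\le(1-M_i)M_i+\eta\le\tfrac14+\eta .$$

By Lemma 6(a), the comparator of a wire attaining $M_i$ has value $1$. Hence $v$ or $v'$ has value $1$, and at least one output has a value in $\{0,1\}$.

Every action in the construction terminates with probability at least $\eta$. The size of each gadget and the set of outcomes depend only on $\gamma$. The values can be computed from the policy by solving linear equations, and they solve the Pure-Circuit instance. Together with Lemma 1, this proves the theorem. ∎

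## References

1. T. Joppen, J. Fürnkranz. Ordinal Monte Carlo tree search. arXiv:2101.10670 (2021).
2. P. Weng. Markov decision processes with ordinal rewards: reference point-based preferences. ICAPS (2011).
3. L. Xu, J. Honda, M. Sugiyama. Dueling bandits with qualitative feedback. AAAI (2019). arXiv:1809.05274.
4. H. Gilbert, O. Spanjaard, P. Viappiani, P. Weng. Solving MDPs with skew symmetric bilinear utility functions. IJCAI (2015).
5. J. Colaço Carr, P. Panangaden, D. Precup, B. Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367 (2026).
6. R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. Review of Economic Studies 23 (1955).
7. J. Gan, A. Hennes, R. Majumdar, D. Mandal, G. Radanovic. Markov decision processes with time-varying geometric discounting. arXiv:2307.10491 (2023).
8. M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning 49 (2002).
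9. P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. UAI (2007).
10. L. Orseau, R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407 (2024).
11. C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences 48 (1994).
12. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM Journal on Computing 39 (2010).
13. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. FOCS (2022). arXiv:2209.15149.
14. C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT (2023). arXiv:2204.03991.
15. Y. Jin, V. Muthukumar, A. Sidford. The complexity of infinite-horizon general-sum stochastic games. ITCS (2023).
16. K. A. Hansen, X. Nie. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550 (2025).
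17. G. Farina, A. Kontogiannis, I. Panageas, V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897 (2026).
18. Z. Usiskin. Max-min probabilities in the voting paradox. Annals of Mathematical Statistics 35 (1964).
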